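\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thr}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\ev}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\is}{\widehat{\mu}}
\newcommand{\sn}{\widetilde{\mu}}
\newcommand{\fn}{\|f\|_{\infty}}

\title{Importance Sampling Bounds via a Single Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling allows a learning agent to evaluate a policy with data generated by a different one. The POIS algorithm of Metelli, Papini, Faccio and Restelli rests on a lower confidence bound for this evaluation, which they obtain by inverting Cantelli's inequality and inserting a variance lemma. In this paper, we prove the same bound, with the same assumptions and constant, by one chain of inequalities. We first apply Cauchy--Schwarz to the covariance between the estimator and the indicator of failure; then we recognize the result as the penalty of the bound itself, evaluated at the failure probability. The covariance inequality is classical, and the simplification lies in using it so that no tail bound has to be derived or inverted. Finally, we replace the original analysis of the self-normalized estimator with a short corollary that has a smaller constant.
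\end{abstract}

\section{Introduction}
Off-policy methods estimate the performance of a \emph{target} distribution from samples of a \emph{behavioral} one, most often by importance sampling (IS)~\cite{owen}. The estimate is unbiased, but its fluctuations grow with the R\'enyi divergence between the two distributions~\cite{cortes}. This raises a basic question: how much must be subtracted from the estimate before it can be trusted? The main theorem of Metelli et al.~\cite[Theorem~4.1]{pois} answers with an explicit penalty, which defines the objective of \emph{Policy Optimization via Importance Sampling} (POIS). The approach was later extended to per-decision and multiple IS~\cite{jmlr}, and the polynomial dependence on the confidence level was shown to be unavoidable for the plain estimator~\cite{subg,liang}.

The proof in~\cite{pois} bounds the variance of the estimator, quotes Cantelli's inequality~\cite{cantelli}, and solves the resulting tail bound for the threshold. It can be made self-contained in two standard ways. One applies Markov's inequality to a suitably shifted square~\cite{billingsley,ion}, and the other applies Cauchy--Schwarz to a shifted and truncated variable~\cite{dgl}. Both go from a threshold to a probability, and must then go back to a threshold.

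In this paper, we remove that round trip. The penalty at level $p$ bounds the average error on \emph{any} event of probability $p$. On the failure event, the error exceeds the penalty at level $\delta$. Since the penalty is non-increasing in the level, the failure probability is below $\delta$. The first of these facts is an instance of a classical bound on conditional means (see Mallows and Richter~\cite{mallows}), which we derive in place.

After fixing the notation (Section~\ref{sec:prelim}), we present the theorem and its consequence for the self-normalized estimator (Section~\ref{sec:conc}), and we discuss the extent of the simplification (Section~\ref{sec:disc}). Appendix~\ref{apx:related} compares the proofs step by step. The complete proof of the main theorem is in Appendix~\ref{apx:proofs}.

\section{Preliminaries}
\label{sec:prelim}
Let $P\ll Q$ be probability measures on a measurable space $(\mathcal{X},\mathcal{F})$, and let $w=\mathrm{d}P/\mathrm{d}Q$ be the \emph{importance weight}. The exponentiated $2$-R\'enyi divergence is $d_2(P\|Q)=\ev_Q[w^2]$. Given a bounded measurable $f:\mathcal{X}\to\mathbb{R}$, the quantity of interest is $\mu=\ev_P[f]=\ev_Q[wf]$. From $N\ge1$ i.i.d.\ samples $x_1,\dots,x_N$ of $Q$ we form the IS estimator and the \emph{self-normalized} (SN) estimator:
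\[
\is=\frac1N\sum_{i=1}^N w(x_i)f(x_i),
\qquad
\sn=\frac{\sum_{i=1}^N w(x_i)f(x_i)}{\sum_{i=1}^N w(x_i)}.
\]
Thus $\ev[\is]=\mu$, where symbols without a subscript refer to the law of the sample. If all the weights vanish, the ratio is undefined and we set $\sn=-\fn$. As in~\cite{pois}, $P$ and $f$ are fixed and do not depend on the sample.

\section{Concentration via Covariance}
\label{sec:conc}
In this section, we state the confidence bounds for the two estimators. Both are expressed through the \emph{penalty}
\[
\eps(t)=\fn\sqrt{\frac{(1-t)\,d_2(P\|Q)}{tN}},\qquad 0<t\le1,
\]
which is a non-increasing function of $t$.

\subsection{Concentration Inequality}
\begin{thr}[Metelli et al.~\cite{pois}]
\label{thr:main}
Let $P\ll Q$ with $d_2(P\|Q)<\infty$, let $f$ be bounded, and let $x_1,\dots,x_N$ be i.i.d.\ with law $Q$. For every $N\ge1$ and $0<\delta\le1$, with probability at least $1-\delta$,
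\begin{equation}
\label{eq:main}
\ev_P[f]\ \ge\ \frac1N\sum_{i=1}^N w(x_i)f(x_i)-\fn\sqrt{\frac{(1-\delta)\,d_2(P\|Q)}{\delta N}}.
\end{equation}
\end{thr}

If~\eqref{eq:main} fails on an event $A$ of probability $p>0$, the whole argument is
\[
p\,\eps(\delta)\ <\ \Cov(\ind_A,\is)\ \le\ p\,\eps(p),
\]
which forces $p<\delta$. The left inequality is the definition of $A$, and the right one is Cauchy--Schwarz. This also explains the shape of the penalty: $\sqrt{(1-\delta)/\delta}$ is the standard deviation, divided by the mean, of the indicator of an event of probability $\delta$.

\subsection{Self-Normalization}
The experiments with parameter-based POIS use the SN estimator. In~\cite[Appendix~D]{pois}, it is handled through a bias bound, a mean squared error bound and a second use of Cantelli's inequality. These steps can all be dropped, because Theorem~\ref{thr:main} applied to $f$ minus a constant already gives a better result (Appendix~\ref{apx:SN}).

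\begin{coroll}
\label{cor:sn}
Under the assumptions of Theorem~\ref{thr:main}, with probability at least $1-\delta$,
\[
\ev_P[f]\ \ge\ \sn-2\fn\min\left\{1,\sqrt{\frac{(1-\delta)\,d_2(P\|Q)}{\delta N}}\right\}.
\]
\end{coroll}

The penalty in~\cite{pois} has $4-3\delta$ in place of $1-\delta$, so its square root is more than twice as large.

\section{Discussion and Conclusions}
\label{sec:disc}
We proved the confidence bound of POIS at full strength from the Cauchy--Schwarz inequality and the additivity of the variance. Compared with the original proof, there is no quoted concentration inequality. Compared with the shortest self-contained versions known to us, there is no shifted variable to choose, no tail bound to invert, and no separate treatment of zero variance.

The gain over the latter is modest, since they are already only a few lines long, and we do not claim a new principle for proving Cantelli's inequality. There is also a limit to any simplification: the case $N=1$ of the theorem contains Cantelli's inequality in full (Proposition~\ref{prop:cantelli}), so every self-contained proof must in effect establish it. The saving is larger for the SN estimator, where the bias and mean squared error analysis disappears. Moreover, the covariance with an indicator remains finite when the variance of the estimator does not, and the argument extends to that case (Proposition~\ref{prop:alpha}).

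\appendix
\section*{Index of the Appendix}
\begin{itemize}
\item[--] Appendix~\ref{apx:related} compares the proof with earlier ones and credits its ingredients.
\item[--] Appendix~\ref{apx:proofs} proves Theorem~\ref{thr:main}. It depends on no other appendix.
\item[--] Appendix~\ref{apx:IS} examines the case $N=1$ and weights with infinite variance.
\item[--] Appendix~\ref{apx:SN} proves Corollary~\ref{cor:sn}.
\end{itemize}

\section{Related Works}
\label{apx:related}
Write $Z=\is-\mu$ and $\sigma^2=\Var[Z]$. All the proofs in Table~\ref{tab:comp}, including ours, use the same elementary estimate $\sigma^2\le\fn^2d_2(P\|Q)/N$, which is Lemma~4.1 of~\cite{pois}. They differ in how they turn it into a confidence statement.

The original proof quotes the tail bound $\Pr(Z\ge t)\le\sigma^2/(\sigma^2+t^2)$. The shortest derivation of this bound that we know is in~\cite[Theorem~2.1]{ion}, following a hint in~\cite{billingsley}. It standardizes $Z$ and applies Markov's inequality to $(1+tZ/\sigma^2)^2$, a square chosen to vanish at the lower atom of the extremal distribution. The derivation in~\cite{dgl} instead applies Cauchy--Schwarz to the right side of $t\le\ev[(t-Z)\ind_{\{Z<t\}}]$. In either case, one then expands a second moment, simplifies to the tail bound, and solves $\sigma^2/(\sigma^2+t^2)=\delta$ for $t$.

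\begin{table}[h]
\centering\small
\caption{Steps required by four proofs of Theorem~\ref{thr:main}, beyond the variance estimate.}
\label{tab:comp}
\begin{tabular}{llcc}
\toprule
Proof & Inequality invoked & Shifted variable & Tail bound inverted\\
\midrule
Original~\cite{pois} & Cantelli & inside the citation & yes\\
Completed by~\cite{billingsley,ion} & Markov & $1+tZ/\sigma^2$ & yes\\
Completed by~\cite{dgl} & Cauchy--Schwarz & $t-Z$ & yes\\
Appendix~\ref{apx:proofs} & Cauchy--Schwarz & none & no\\
\bottomrule
\end{tabular}
\end{table}

The closest antecedent of our argument is the inequality $|\ev[Z\mid A]|\le\sigma\sqrt{(1-p)/p}$ for an event $A$ of probability $p$~\cite{mallows}. Steps (b) and (c) below amount to a proof of its upper half. Neither this inequality nor its connection with Cantelli's is new.

The side results also use known devices. Clearing the denominator of a ratio estimator, as in Appendix~\ref{apx:SN}, goes back to Fieller~\cite{fieller}. Other confidence bounds for the SN estimator appear in~\cite{kuz,aij}; we compare constants only with~\cite{pois}. The function $h$ in Appendix~\ref{apx:IS} comes from H\'ajek's projection~\cite{hajek}, and two-sided bounds of the same order as Proposition~\ref{prop:alpha} are given in~\cite{subg} and~\cite[Proposition~1]{liang}.

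\section{Proofs and Derivations}
\label{apx:proofs}
\noindent\textbf{Theorem~\ref{thr:main}} (restated). \emph{If $d_2(P\|Q)<\infty$, then $\Pr\big(\is-\mu>\eps(\delta)\big)\le\delta$ for all $0<\delta\le1$.}

\begin{proof}
Let $A=\{\is-\mu>\eps(\delta)\}$ and $p=\Pr(A)$. If $p=0$, there is nothing to prove. Otherwise,
\[
p\,\eps(\delta)
\ \overset{\text{(a)}}{<}\ \ev\big[\ind_A(\is-\mu)\big]
\ \overset{\text{(b)}}{=}\ \Cov(\ind_A,\is)
\ \overset{\text{(c)}}{\le}\ \sqrt{p(1-p)\,\frac{\Var_Q[wf]}{N}}
\ \overset{\text{(d)}}{\le}\ p\,\eps(p).
\]
Here (a) is the definition of $A$; (b) is $\ev[\is]=\mu$; (c) is Cauchy--Schwarz, as $\is$ is an average of $N$ independent copies of $wf$; and (d) is $\Var_Q[wf]\le\ev_Q[w^2f^2]\le\fn^2\,d_2(P\|Q)$. Since $\eps$ is non-increasing, $p<\delta$.
\end{proof}

\section{Analysis of the IS Estimator}
\label{apx:IS}
In this Appendix, we give two complements to Theorem~\ref{thr:main}.

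\subsection{One sample}
The boundedness of $f$ might suggest that the theorem is easier than Cantelli's inequality. The next result shows that it is not.

\begin{prop}
\label{prop:cantelli}
The case $N=1$ of Theorem~\ref{thr:main} implies that $\Pr(Z\ge t)\le\sigma^2/(\sigma^2+t^2)$ for every $t>0$ and every real random variable $Z$ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{prop}

\begin{proof}
Let $Q$ be the law of $Z$ and $m=\ev|Z|>0$. Define $P$ by the density $w(x)=|x|/m$, and put $f(x)=m\operatorname{sign}(x)$. Then $w(x)f(x)=x$, so $\is$ has the law of $Z$ and $\mu=0$. Moreover, $\fn^2d_2(P\|Q)=\sigma^2$. For $s>0$, the choice $\delta=\sigma^2/(\sigma^2+s^2)$ gives $\eps(\delta)=s$, hence $\Pr(Z>s)\le\sigma^2/(\sigma^2+s^2)$. Let $s$ increase to $t$.
\end{proof}

\subsection{Infinite variance}
Independence can also be exploited in the other argument of the covariance, the indicator. The weights then need no second moment. For $\alpha=2$, the following statement is exactly Theorem~\ref{thr:main}.

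\begin{prop}
\label{prop:alpha}
In the setting of Section~\ref{sec:prelim}, let $1<\alpha\le2$ and assume $I_\alpha=\ev_Q[w^\alpha]<\infty$. For every $0<\delta\le1$, with probability at least $1-\delta$,
\[
\mu\ge\is-\eps_\alpha(\delta),
\qquad\text{where}\quad
\eps_\alpha(t)=\fn\left(\frac{I_\alpha}{t}\right)^{1/\alpha}\left(\frac{1-t}{N}\right)^{1-1/\alpha}.
\]
\end{prop}

\begin{proof}
Let $A=\{\is-\mu>\eps_\alpha(\delta)\}$, and assume $p=\Pr(A)>0$. Put $h(x)=\ev[\ind_A(x,x_2,\dots,x_N)]-p$, so that $\ev_Q[h]=0$ and $|h|\le1$. The event $A$ is invariant under permutations of the sample. Hence, by Fubini's theorem, every $Q$-integrable $g$ satisfies
\begin{equation}
\label{eq:proj}
\ev\Big[(\ind_A-p)\,\frac1N\sum_{i=1}^Ng(x_i)\Big]=\ev_Q[hg].
\end{equation}
Taking $g=h$ and applying Cauchy--Schwarz to the left side gives $\ev_Q[h^2]\le\sqrt{p(1-p)\,\ev_Q[h^2]/N}$. With $\beta=\alpha/(\alpha-1)\ge2$, it follows that
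\[
\ev_Q\big[|h|^\beta\big]\le\ev_Q[h^2]\le\frac{p(1-p)}{N}.
\]
Taking $g=wf$ in~\eqref{eq:proj} and applying H\"older's inequality to the right side gives
\[
p\,\eps_\alpha(\delta)<\ev\big[\ind_A(\is-\mu)\big]=\ev_Q[hwf]
\le\fn I_\alpha^{1/\alpha}\left(\frac{p(1-p)}{N}\right)^{1/\beta}=p\,\eps_\alpha(p).
\]
Since $\eps_\alpha$ is non-increasing, $p<\delta$.
\end{proof}

\section{Analysis of the SN Estimator}
\label{apx:SN}
\noindent\textbf{Corollary~\ref{cor:sn}} (restated). \emph{If $d_2(P\|Q)<\infty$, then $\Pr\big(\sn-\mu>2\min\{\fn,\eps(\delta)\}\big)\le\delta$ for all $0<\delta\le1$.}

\begin{proof}
Both $\sn$ and $\mu$ lie in $[-\fn,\fn]$, so it suffices to show $\Pr(\sn>c)\le\delta$ for $c=\mu+2\eps(\delta)$. If $c>\fn$, this event is empty. Otherwise $|c|\le\fn$, and $g=f-c$ satisfies $\|g\|_\infty\le2\fn$ and $\ev_P[g]=-2\eps(\delta)$. When $\sn>c$, the weights do not all vanish, and clearing the denominator gives $\sum_i w(x_i)g(x_i)>0$. Therefore
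\[
\frac1N\sum_{i=1}^Nw(x_i)g(x_i)-\ev_P[g]\ >\ 2\eps(\delta)\ \ge\ \|g\|_\infty\sqrt{\frac{(1-\delta)\,d_2(P\|Q)}{\delta N}}.
\]
By Theorem~\ref{thr:main} applied to $g$, this happens with probability at most $\delta$.
\end{proof}

\end{document}
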